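# Data-Dependent and Minimax Optimal PAC-Bayesian Bounds for Adversarial Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mbacke, Clerc and Germain bounded the generalization error of an adversarial generative model by a term of order $\Delta\sqrt{\mathrm{KL}/n}$, where $\Delta$ is the diameter of the instance space. We replace this term with the largest empirical Rademacher complexity of $e^{1+\mathrm{KL}}$ critics. Up to an absolute constant, the new bound is at most the minimum of their bound and the uniform convergence bound, and it can be polynomially smaller than both. A matching lower bound determines the worst-case generalization error for every bounded critic family. For Wasserstein models and data of intrinsic dimension $d\ge3$, the optimal exponent of the KL term is $1/2-1/d$. This rate can be certified from the training set, without assuming a smooth true generator.

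## 1. Introduction

Wasserstein GANs (Arjovsky et al., 2017) and Energy-Based GANs (Zhao et al., 2017) train a generator against a family of critics. Mbacke et al. (2023) gave PAC-Bayesian guarantees for both, in terms of the divergence between a posterior and a prior over generators.

**Motivation.** Overfitting requires a generator that carries information about the sample, and critics that are sensitive to this information. The PAC-Bayesian bound uses only the first requirement, and uniform convergence uses only the second. We determine how the two combine.

### 1.1. Notations and Preliminaries

A *critic family* is a set $\mathcal F=-\mathcal F$ of measurable functions on $\mathcal X$ with
$$0<\Delta:=\sup_{f\in\mathcal F}\ \sup_{x,x'}|f(x)-f(x')|<\infty .$$
If $\mathcal F\subseteq\mathrm{Lip}_1$, then $\Delta$ is at most the diameter of $\mathcal X$. For a signed measure $\nu$ of total mass zero, write $\nu f=\int f\,d\nu$ and $\|\nu\|=\sup_{f\in\mathcal F}\nu f$. The integral probability metric (IPM) is $d_{\mathcal F}(P,Q)=\|P-Q\|$. Adding constants to critics does not change it, so we center each critic at its midrange. Thus $|f|\le\Delta/2$.

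For measurability we take $\mathcal F$ countable. On a separable metric space this loses nothing for Lipschitz critics or for total variation. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\varepsilon_i$ are independent uniform signs. We write $Q_m$ for the empirical measure of $m$ independent draws from $Q$.

**Generative Adversarial Networks.** The training set $S=(x_1,\dots,x_n)$ is drawn iid from $P^*$ and has empirical measure $P_n^*$. Each generator $g\in\mathcal G$ defines a distribution $P^g$, measurably in $g$. As in Mbacke et al. (2023), its empirical risk is an average over a fake sample $S_g$:
$$\mathcal W_{\mathcal F}(P_n^*,P^g)=\mathbb E_{S_g}\,d_{\mathcal F}(P_n^*,P_n^g).$$

**Generalization.** The generalization error is
$$\operatorname{gen}(g,S)=\mathbb E_S\big[\mathcal W_{\mathcal F}(P_n^*,P^g)\big]-\mathcal W_{\mathcal F}(P_n^*,P^g).$$
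For a prior $\pi$, a posterior $\rho$ and a fixed $\lambda>0$, Theorem 3.1 of Mbacke et al. (2023) gives, with probability at least $1-\delta$,
$$\mathbb E_{g\sim\rho}\operatorname{gen}(g,S)\le\frac{\mathrm{KL}(\rho\|\pi)+\log(1/\delta)}{\lambda}+\frac{\lambda\Delta^2}{4n},\tag{1}$$
with $\Delta$ the diameter. The best $\lambda$ would give $\Delta\sqrt{(\mathrm{KL}+\log(1/\delta))/n}$.

### 1.2. Related Works

The proof of (1) uses bounded differences, as do the sliced Wasserstein bounds of Ohana et al. (2023). General refinements of PAC-Bayes give time-uniform bounds (Chugg et al., 2023) or replace the KL divergence by other discrepancies (Amit et al., 2022; Beck et al., 2026). We keep the divergence and improve the dependence on it. Bounds based on the complexity of the whole critic family (Arora et al., 2017; Zhang et al., 2018; Birrell, 2024) do not benefit from a small divergence.

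The closest ideas come from combining information with chaining (Audibert and Bousquet, 2007; Asadi et al., 2018). Liu (2025, 2026) bounds a sub-Gaussian process at a random index by a rate-distortion integral truncated at the mutual information, and proves sharpness for Gaussian processes. Chu and Raginsky (2026) study the related soft maxima. For the linear process $f\mapsto(P_n^*-P^*)f$, truncated chaining already produces the exponent $1/2-1/d$ when the *critic* carries limited information. In the adversarial risk only the *generator* is constrained. The maximizing critic can depend arbitrarily on the sample, so those results do not apply directly.

### 1.3. Our Contributions

We prove that a generator with divergence $k$ from the prior generalizes as if it faced only $e^{k+1}$ critics (Theorem 3.1). We derive a distribution-free bound (Theorem 3.3) and a bound that adapts to low-dimensional structure found in the training set (Theorem 3.4). Finally, for every critic family, we construct generators that attain the distribution-free bound (Theorem 3.5). The improvements concern rates. The absolute constants are not optimized, and we report no experiments.

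## 2. PAC-Bayesian Theory

Fix a prior $\pi$ that does not depend on $S$. For a bounded measurable $u:\mathcal G\to\mathbb R$ and $\lambda>0$, let
$$\Phi_\lambda(u)=\lambda^{-1}\log\mathbb E_{g\sim\pi}e^{\lambda u(g)}.$$
The Donsker–Varadhan formula states that
$$\Phi_\lambda(u)=\max_\rho\big\{\mathbb E_\rho u-\mathrm{KL}(\rho\|\pi)/\lambda\big\}.\tag{2}$$
In particular, $\Phi_\lambda$ is monotone and convex. For $\rho\ll\pi$, Markov's inequality gives the single-draw version (see Rivasplata et al., 2020): with probability at least $1-\delta$ over $g\sim\rho$,
$$u(g)\le\Phi_\lambda(u)+\frac1\lambda\Big[\log\frac{d\rho}{d\pi}(g)+\log\frac1\delta\Big].\tag{3}$$

The usual next step moves the expectation over $S$ inside the logarithm. This treats the generators one at a time and forgets that they share their critics. We first remove a common fluctuation, and then use the concentration of $\Phi_\lambda$ around its mean. Passing from an expected supremum to a PAC-Bayesian bound by concentration and a doubling grid follows Kakade et al. (2008).

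## 3. PAC-Bayesian Bounds for Generative Models

For real $k\ge1$, define
$$\hat{\mathfrak R}_k(S)=\sup_{T\subseteq\mathcal F,\ 1\le|T|\le e^k}\ \mathbb E_\varepsilon\max_{f\in T}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(x_i)\Big|.$$
This quantity is nondecreasing in $k$. For $k\ge n$ it equals the empirical Rademacher complexity of $\mathcal F$, because there are only $2^n$ sign vectors. The sub-Gaussian maximal inequality gives
$$\hat{\mathfrak R}_k(S)\le\Delta\sqrt{k/n}.\tag{4}$$

### 3.1. Bounds for Wasserstein generative models

The main theorem holds for every critic family, and in particular for symmetric subsets of $\mathrm{Lip}_1$ on a bounded space.

**Theorem 3.1.** *Let $\mathcal F$ be a critic family, $P^*$ a distribution on $\mathcal X$, $\pi$ a prior on $\mathcal G$, and $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$ over $S$, simultaneously for all $\rho$,*
$$\mathbb E_{g\sim\rho}|\operatorname{gen}(g,S)|\le C\Big[\hat{\mathfrak R}_{1+\mathrm{KL}(\rho\|\pi)}(S)+\Delta\sqrt{\frac{\log(2/\delta)}n}\Big].\tag{5}$$

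*(ii) Let $\rho_S\ll\pi$ depend measurably on $S$, and put $\iota=\max\{0,\log\frac{d\rho_S}{d\pi}(g)\}$. With probability at least $1-\delta$ over $S$ and $g\sim\rho_S$,*
$$|\operatorname{gen}(g,S)|\le C\Big[\hat{\mathfrak R}_{1+\iota}(S)+\Delta\sqrt{\frac{\log(2/\delta)}n}\Big].\tag{6}$$

*Proof Idea.* After symmetrization, each generator's risk is a convex function of $n$ signs. Talagrand's minoration splits every critic into a part of small Rademacher complexity and a remainder of small Euclidean norm. Deleting the first part changes all the risks by at most one common random amount. The modified risks are still convex and have a small Lipschitz constant, so they concentrate sharply. Only they enter the change of measure. Details are in Section A.2. ∎

By (4), Theorem 3.1 recovers the optimized form of (1) up to an absolute constant for $\delta\le1/2$. It is also two-sided, has no parameter $\lambda$, and does not require $\pi\ll\rho$.

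The constant need not cause a numerical loss. Applying bounded differences to the real sample alone gives (1) with $8n$ in place of $4n$. Use that inequality with parameters $(2\lambda,\delta/2)$, and use (5) with $\delta/2$. For $\delta\le1/2$, the smaller of the two bounds never exceeds (1).

Jensen's inequality gives $d_{\mathcal F}(P^*,P^g)\le\mathbb E_S\mathcal W_{\mathcal F}(P_n^*,P^g)$, as Mbacke et al. observed. This yields a certificate for the full distributions.

**Corollary 3.2.** *The right-hand side of (5) also bounds $\mathbb E_\rho[d_{\mathcal F}(P^*,P^g)-\mathcal W_{\mathcal F}(P_n^*,P^g)]$. The right-hand side of (6) bounds the same difference for the drawn generator.*

**A distribution-free form.** For $A\subseteq\mathcal X$ and an integer $k\ge1$, let
$$r_k(A)=\sup_{x_l^\pm\in A}\mathbb E\Big\|\frac1k\sum_{l=1}^k\varepsilon_l(\delta_{x_l^+}-\delta_{x_l^-})\Big\|,\qquad r_k=r_k(\mathcal X).$$
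We have $r_1=\Delta$. By Lemma A.3, $r_k$ is nonincreasing and is within a factor $4$ of $\sup_P\mathbb E\,d_{\mathcal F}(P_k,P)$.

**Theorem 3.3.** *On the event of Theorem 3.1(i), every $\rho$ satisfies*
$$\mathbb E_{g\sim\rho}|\operatorname{gen}(g,S)|\le C\Big[r_k\sqrt{\frac kn}+\Delta\sqrt{\frac{\log(2/\delta)}n}\Big],\qquad k=\min\{n,\lceil1+\mathrm{KL}(\rho\|\pi)\rceil\}.$$
*The analogous bound holds in case (ii), with $\iota$ in place of the divergence.*

The diameter in front of $\sqrt{\mathrm{KL}/n}$ is thus replaced by the error of an empirical measure on about $\mathrm{KL}$ points.

**The manifold assumption.** Theorem 3.4 of Mbacke et al. (2023) replaces the diameter in (1) by $K\sqrt{d_{\mathcal Z}}$. It assumes that $P^*$ and all the $P^g$ are $K$-Lipschitz images of a law on $[0,1]^{d_{\mathcal Z}}$. They point out that these parameters are unknown for real data. Because (5) is empirical, we can instead use a decoder fitted to the training set. Put
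$$\omega_1(k)=k^{-1/2},\qquad\omega_2(k)=\sqrt{(1+\log k)/k},\qquad\omega_d(k)=\sqrt d\,k^{-1/d}\quad(d\ge3).$$

**Theorem 3.4.** *Let $\mathcal F\subseteq\mathrm{Lip}_1$. On the event of Theorem 3.1(i), the following holds for all $\rho$, all $d$ and $K$, all $K$-Lipschitz maps $h:[0,1]^d\to\mathcal X$, and all $w_1,\dots,w_n\in[0,1]^d$. With $k$ as in Theorem 3.3 and $\eta^2=\frac1n\sum_i\operatorname{dist}(x_i,h(w_i))^2$,*
$$\mathbb E_{g\sim\rho}|\operatorname{gen}(g,S)|\le C\Big[\big(K\omega_d(k)+\eta\big)\sqrt{\frac kn}+\Delta\sqrt{\frac{\log(2/\delta)}n}\Big].$$
*All these choices may depend on $S$. The analogous bound holds in case (ii).*

Theorems 3.3 and 3.4 are proved in Section A.3. The map $h$ can be the trained generator itself, in which case $\eta$ is its reconstruction error.

The proofs use $\Delta$ only through the values of the critics at real or reconstructed samples. Under the assumptions of Mbacke et al., we may therefore take $h$ to be the true generator, $\eta=0$, and $\Delta\le K\sqrt d$, centering the critics on the image of $h$. For $d\ge3$, their KL term then improves by the factor $k^{-1/d}$, and no smoothness of the generators in $\mathcal G$ is needed.

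### 3.2. Bounds for Total-Variation generative models

Theorems 3.1 and 3.3 apply to $[-1,1]$-valued critics with $\Delta\le2$. They improve the order $\sqrt{\mathrm{KL}/n}$ in Theorem 3.5 of Mbacke et al. (2023) whenever $r_k\to0$. For the family of all such critics on an infinite metric space, $r_k=2$, and the next theorem shows that their order is optimal.

### 3.3. Rate of convergence

**Theorem 3.5.** *Let $\mathcal F$ be any critic family, let $1\le k\le n$ be integers, and let $e^{-n}\le\delta\le1/8$. There are a distribution $P^*$ and at most $e^k$ generators, all finitely supported in $\mathcal X$, such that with probability greater than $\delta$,*
$$\max_{g\in\mathcal G}\operatorname{gen}(g,S)\ge c\Big[r_k\sqrt{\frac kn}+\Delta\sqrt{\frac{\log(1/\delta)}n}\Big].$$

Under the uniform prior on these generators, every posterior has divergence at most $k$. Theorem 3.3 is therefore optimal up to absolute constants, for each critic family separately.

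Take $\mathcal F=\mathrm{Lip}_1$ on $[0,1]^d$. The classical matching rates give $r_k\asymp\omega_d(k)$, with constants depending on $d$ (Ajtai et al., 1984; Bobkov and Ledoux, 2021). At fixed confidence and divergence $2\le k\le n$, the orders are as follows.

| Dimension | Bound (1) | Uniform convergence | Theorems 3.3 and 3.5 |
|---|---|---|---|
| $d=1$ | $\sqrt{k/n}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=2$ | $\sqrt{k/n}$ | $\sqrt{(\log n)/n}$ | $\sqrt{(\log k)/n}$ |
| $d\ge3$ | $\sqrt{k/n}$ | $n^{-1/d}$ | $k^{1/2-1/d}\,n^{-1/2}$ |

For $d=4$ and $k=\sqrt n$, both earlier bounds give $n^{-1/4}$, while the correct order is $n^{-3/8}$.

The empirical term in (5) is also attained when resampling any given dataset, provided that the critics may be chosen freely away from the data.

**Proposition 3.6.** *Let $P^*$ be the empirical measure of any $S_0\in\mathcal X^n$, and let $k\ge1$. One can add finitely many points to $\mathcal X$, extend the critics with oscillation at most $4\Delta$, and choose at most $e^k$ generators so that*
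$$\mathbb E\max_g|\operatorname{gen}(g,S)|\ge\tfrac18\hat{\mathfrak R}_k(S_0)-\Delta/(4\sqrt n).$$

Both lower bounds are proved in Section A.4.

## 4. Conclusion and Future Works

The generalization error of an adversarial model is controlled by subfamilies of critics whose log-cardinality is the divergence of the posterior. This gives the optimal worst-case rate for every bounded critic family, and a bound that finds low-dimensional structure in the training set. Numerical use calls for smaller constants and efficient upper bounds on $\hat{\mathfrak R}_k$ for neural critics. We have not characterized the error for each fixed pair $(\mathcal F,P^*)$.

## References

- Ajtai, Komlós and Tusnády (1984). On optimal matchings. *Combinatorica* 4.
- Amit, Epstein, Moran and Meir (2022). Integral probability metrics PAC-Bayes bounds. arXiv:2207.00614.
- Arjovsky, Chintala and Bottou (2017). Wasserstein generative adversarial networks. *ICML*.
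- Arora, Ge, Liang, Ma and Zhang (2017). Generalization and equilibrium in generative adversarial nets. *ICML*.
- Asadi, Abbe and Verdú (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Audibert and Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8.
- Beck, Ochs and Fadili (2026). Optimal transport PAC-Bayes bounds. arXiv:2610.16560.
- Birrell (2024). Statistical error bounds for GANs with nonlinear objective functionals. arXiv:2406.16834.
- Bobkov and Ledoux (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31; arXiv:1909.06193.
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*. Oxford.
- Bourgain, Pajor, Szarek and Tomczak-Jaegermann (1989). On the duality problem for entropy numbers of operators. *GAFA Seminar*.
- Chu and Raginsky (2026). Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611.
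- Chugg, Wang and Ramdas (2023). A unified recipe for deriving (time-uniform) PAC-Bayes bounds. arXiv:2302.03421.
- Kakade, Sridharan and Tewari (2008). On the complexity of linear prediction. *NeurIPS*.
- Ledoux and Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Liu (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Liu (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.
- Mbacke, Clerc and Germain (2023). PAC-Bayesian generalization bounds for adversarial generative models. *ICML*; arXiv:2302.08942.
- Ohana, Nadjahi, Rakotomamonjy and Ralaivola (2023). Shedding a PAC-Bayesian light on adaptive sliced-Wasserstein distances. *ICML*.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- Rivasplata, Kuzborskij, Szepesvári and Shawe-Taylor (2020). PAC-Bayes analysis beyond the usual bounds. *NeurIPS*.
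- Rudelson and Vershynin (2006). Combinatorics of random processes and sections of convex bodies. *Ann. Math.* 164.
- Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- Talagrand (1993). Regularity of infinitely divisible processes. *Ann. Probab.* 21.
- Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Tomczak-Jaegermann (1979). Computing 2-summing norm with few vectors. *Ark. Mat.* 17.
- Zhang, Liu, Zhou, Xu and He (2018). On the discrimination-generalization tradeoff in GANs. *ICLR*.
- Zhao, Mathieu and LeCun (2017). Energy-based generative adversarial networks. *ICLR*.

## A. Proofs

### A.1. Preliminaries

Let $|\cdot|_p$ be the $\ell_p$ norm and $B_p$ its unit ball. Call $Z$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Then $\operatorname{Var}Z\le\sigma^2$, and each tail at distance $s$ from the mean has probability at most $e^{-s^2/2\sigma^2}$. The expected maximum of $N$ centered such variables is at most $\sigma\sqrt{2\log N}$.

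Besides symmetrization and Fano's inequality, we use the following published results. See Ledoux and Talagrand (1991) and Boucheron et al. (2013).

1. **Bounded differences.** A function of $N$ independent variables that changes by at most $b$ when one variable changes is $(b\sqrt N/2)$-sub-Gaussian.
2. **Convex concentration** (Talagrand, 1995). If $\psi$ is convex and $\sigma$-Lipschitz on Euclidean $\mathbb R^n$, then $\psi(\varepsilon)$ is $C\sigma$-sub-Gaussian.
3. **Bernoulli minoration** (Talagrand, 1993; Ledoux and Talagrand, 1991, Chapter 4). There is an absolute constant $C_0$ with the following property. If $T\subset\mathbb R^n$, $\mathbb E\sup_{t\in T}|\langle\varepsilon,t\rangle|\le B$ and $\alpha>0$, then $T$ is covered by at most $\exp(C_0^2B^2/\alpha^2)$ translates of $C_0B\,B_1+\alpha B_2$.
4. **Sudakov–Fernique.** If two centered Gaussian vectors satisfy $\mathbb E(X_v-X_w)^2\le\mathbb E(Y_v-Y_w)^2$ for all $v,w$, then $\mathbb E\max X_v\le\mathbb E\max Y_v$.
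5. **Contraction.** If $\phi$ is $b$-Lipschitz, then $\mathbb E\sup_t\sum_i\varepsilon_i\phi(t_i)\le b\,\mathbb E\sup_t\sum_i\varepsilon_it_i$.
6. **Khintchine's inequality** (Szarek, 1976). $\mathbb E|\varepsilon_1+\dots+\varepsilon_q|\ge\sqrt{q/2}$.

Suppose the law of $(D_l)$ is invariant under coordinatewise sign changes. Then Jensen's inequality and contraction give, for any seminorm,
$$\mathbb E\Big\|\sum_lD_lz_l\Big\|\ge\mathbb E\Big\|\sum_l\varepsilon_lb_lz_l\Big\|\qquad\text{whenever }|b_l|\le\mathbb E|D_l|.\tag{7}$$

Changing one training point changes each of $\operatorname{gen}(g,S)$, $\Phi_\lambda(|\operatorname{gen}(\cdot,S)|)$ and $\hat{\mathfrak R}_k(S)$ by at most $\Delta/n$. All three are therefore $\Delta/(2\sqrt n)$-sub-Gaussian.

Finally, for $k\ge1$ and $s\ge0$,
$$\hat{\mathfrak R}_{k+s}(S)\le\hat{\mathfrak R}_k(S)+\Delta\sqrt{(s+2)/(2n)}.\tag{8}$$
Indeed, a set of at most $e^{k+s}$ critics splits into at most $e^{s+2}$ blocks of size at most $e^k$. The maximum over each block is $\Delta/(2\sqrt n)$-sub-Gaussian in the signs, and the maximal inequality applies.

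### A.2. Proof of Theorem 3.1

**Lemma A.1.** *Let $V\subset\mathbb R^n$ and $k\ge1$. Suppose that $\mathbb E\max_{t\in T}|\langle\varepsilon,t\rangle|\le B$ for every $T\subseteq V$ with $|T|\le e^k$. Then there are decompositions $v=v'+v''$, for $v\in V$, such that*
$$\mathbb E\sup_{v\in V}|\langle\varepsilon,v'\rangle|\le CB,\qquad\sup_{v\in V}|v''|_2\le CB/\sqrt k.$$

*Proof.* We may assume $B>0$. Let $D=2C_0B\,B_1+(3C_0B/\sqrt k)B_2$. A subset of $V$ of size $\lceil e^k\rceil$ is a union of two sets of size at most $e^k$, so its Rademacher average is at most $2B$. By minoration, it is covered by at most $e^{4k/9}$ translates of $D$. Two of its points therefore differ by an element of $2D$.

Consequently, a maximal set $T\subseteq V$ whose distinct points have differences outside $2D$ satisfies $|T|\le e^k$. By maximality,
$$V\subseteq T+4C_0B\,B_1+(6C_0B/\sqrt k)B_2.$$
Let $v'$ be the sum of the first two components and $v''$ the third. ∎

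Write $R_k=\mathbb E\hat{\mathfrak R}_k(S)$.

**Proposition A.2.** *If $k\ge1$, $a\ge\max\{R_k,\Delta/\sqrt n\}$ and $\lambda=k/a$, then $\mathbb E\,\Phi_\lambda(|\operatorname{gen}(\cdot,S)|)\le Ca$.*

*Proof.* Let $S'=(x_i')$ be an independent copy of $S$. Put $z_i=\delta_{x_i}-\delta_{x_i'}$ and $\bar P=\frac1{2n}\sum_i(\delta_{x_i}+\delta_{x_i'})$. With $v(f)=(z_if)_{i\le n}$, define for $y\in\mathbb R^n$
$$L_g(y)=\mathbb E_{S_g}\sup_f\Big\{(\bar P-P_n^g)f+\frac{\langle y,v(f)\rangle}{2n}\Big\}.$$
Exchange $x_i$ and $x_i'$ whenever $\varepsilon_i=-1$. The resulting two samples have the same joint law as $(S,S')$, and their empirical risks are $L_g(\varepsilon)$ and $L_g(-\varepsilon)$. Since $\Phi_\lambda$ is monotone and convex,
$$\mathbb E\,\Phi_\lambda(|\operatorname{gen}(\cdot,S)|)\le\mathbb E_{S,S'}\mathbb E_\varepsilon\,\Phi_\lambda\big(|L_\cdot(\varepsilon)-L_\cdot(-\varepsilon)|\big).\tag{9}$$

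Fix $S,S'$ and let $b=\hat{\mathfrak R}_k(S)+\hat{\mathfrak R}_k(S')$. Lemma A.1 applies to $V=\{v(f):f\in\mathcal F\}$ with $B=nb$. Define $\tilde L_g$ in the same way as $L_g$, with $v''(f)$ in place of $v(f)$. For every $g$,
$$|L_g(\varepsilon)-L_g(-\varepsilon)|\le H(\varepsilon)+|\tilde L_g(\varepsilon)-\tilde L_g(-\varepsilon)|,\qquad H(\varepsilon)=\frac1n\sup_f|\langle\varepsilon,v'(f)\rangle|.$$
The variable $H$ does not depend on $g$, and $\mathbb E_\varepsilon H\le Cb$.

Each $\tilde L_g$ is convex and $Cb/\sqrt k$-Lipschitz. The variables $\tilde L_g(\pm\varepsilon)$ have the same mean, so convex concentration and the Cauchy–Schwarz inequality give
$$\mathbb E_\varepsilon e^{\lambda|\tilde L_g(\varepsilon)-\tilde L_g(-\varepsilon)|}\le2e^{C\lambda^2b^2/k}.$$
Take $H$ out of $\Phi_\lambda$, and then move $\mathbb E_\varepsilon$ inside the logarithm by Jensen's inequality. The inner expectation in (9) is at most
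$$Cb+\frac{\log2}\lambda+\frac{C\lambda b^2}k.$$
Finally, $\mathbb Eb\le2a$ and $\mathbb Eb^2\le4(R_k^2+\Delta^2/(4n))\le5a^2$. Substituting $\lambda=k/a$ proves the claim. ∎

*Proof of Theorem 3.1.* For integers $\ell\ge1$, let $a_\ell=2^\ell\Delta/\sqrt n$. Let $k_\ell$ be the largest integer $k\in[1,n]$ with $R_k\le a_\ell$. By (4), it exists and equals $n$ for large $\ell$. Define
$$\Psi_\ell(S)=\begin{cases}\Phi_{k_\ell/a_\ell}(|\operatorname{gen}(\cdot,S)|),&k_\ell<n,\\[2pt]\mathbb E_{S'}\big\|\frac1n\sum_i(\delta_{x_i}-\delta_{x_i'})\big\|,&k_\ell=n.\end{cases}$$
In the first case, $\mathbb E\Psi_\ell\le Ca_\ell$ by Proposition A.2. In the second, $\mathbb E\Psi_\ell\le2R_n\le2a_\ell$ by symmetrization, and $\sup_g|\operatorname{gen}(g,S)|\le\Psi_\ell$ by the triangle inequality.

Put $\gamma=\Delta\sqrt{\log(2/\delta)/(2n)}$. Apply bounded differences to the upper tail of $\Psi_\ell$ and, when $k_\ell<n$, to the lower tail of $\hat{\mathfrak R}_{k_\ell+1}$. Give each tail the failure probability $\delta2^{-\ell-1}$. The deviations are at most $\gamma+\Delta\sqrt{\ell/(2n)}\le\gamma+a_\ell/2$. Since $R_{k_\ell+1}>a_\ell$ when $k_\ell<n$, with probability at least $1-\delta$ we have, for all $\ell$,
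$$\Psi_\ell\le Ca_\ell+\gamma,\qquad\text{and}\qquad a_\ell\le2\hat{\mathfrak R}_{k_\ell+1}(S)+2\gamma\ \text{ if }k_\ell<n.$$

For an integer $k\in[1,n]$, let $\ell$ be the least index with $k\le k_\ell$. If $\ell=1$, then $a_\ell\le4\gamma$. Otherwise $k\ge k_{\ell-1}+1$, and so $a_\ell=2a_{\ell-1}\le4\hat{\mathfrak R}_k(S)+4\gamma$. In both cases,
$$\Psi_\ell+2a_\ell\le C\big(\hat{\mathfrak R}_k(S)+\gamma\big).\tag{10}$$

(i) Take $k=\min\{n,\max\{1,\lceil\mathrm{KL}(\rho\|\pi)\rceil\}\}$ and the corresponding $\ell$. If $k_\ell=n$, then $\mathbb E_\rho|\operatorname{gen}|\le\Psi_\ell$. Otherwise $\mathrm{KL}(\rho\|\pi)\le k_\ell$, and (2) gives $\mathbb E_\rho|\operatorname{gen}|\le\Psi_\ell+a_\ell$. Since $k\le1+\mathrm{KL}(\rho\|\pi)$, inequality (10) proves (5).

(ii) Construct the event above with $\delta/2$ in place of $\delta$. Conditionally on $S$, apply (3) with failure probability $\delta2^{-\ell-1}$ to each $\ell$ with $k_\ell<n$. Outside a further event of probability $\delta/2$, all these indices satisfy
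$$|\operatorname{gen}(g,S)|\le\Psi_\ell+\frac{a_\ell}{k_\ell}\big(\iota+\log(2/\delta)+\ell\big).$$
For these indices, (4) and $R_{k_\ell+1}>a_\ell$ imply $k_\ell\ge4^\ell\ge\ell$.

Take $k=\min\{n,\lceil\iota+\log(2/\delta)\rceil\}$ and the corresponding $\ell$. Whether or not $k_\ell=n$, we get $|\operatorname{gen}(g,S)|\le\Psi_\ell+2a_\ell$. Apply (10), and then (8) with $s=\log(2/\delta)$. ∎

### A.3. Proofs of Theorems 3.3 and 3.4

**Lemma A.3.** *Fix $A\subseteq\mathcal X$ and abbreviate $r_k=r_k(A)$. Let $z_l=\delta_{x_l^+}-\delta_{x_l^-}$ with $x_l^\pm\in A$.*

*(a) The sequence $r_k$ is nonincreasing.*

*(b) For $b\in\mathbb R^k$, $\mathbb E\|\sum_{l\le k}\varepsilon_lb_lz_l\|\le3\sqrt k\,r_k|b|_2$. In particular, $\sqrt j\,r_j\le3\sqrt k\,r_k$ for $j\le k$.*

*(c) If $P=\frac1{2j}\sum_{l\le j}(\delta_{x_l^+}+\delta_{x_l^-})$ and $m\ge j$, then*
$$\mathbb E\|P_m-P\|\ge\frac14\sqrt{\frac jm}\ \mathbb E\Big\|\frac1j\sum_{l\le j}\varepsilon_lz_l\Big\|.$$
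*Moreover, $r_k/4\le\sup_P\mathbb E\|P_k-P\|\le r_k$, where $P$ ranges over the laws on $A$.*

*(d) If $Q$ is supported on at most $2j$ points of $A$, then $\mathbb E\|Q_m-Q\|\le9r_j\sqrt{j/m}$ for all $m$.*

*Proof.* (a) A mean of $k+1$ terms is the average of its leave-one-out means.

(b) Normalize so that $|b|_2^2=k$. Let $D_l$ be independent sums of $\lceil b_l^2\rceil$ signs, so that $\mathbb E|D_l|\ge|b_l|/\sqrt2$. The sum $\sum_lD_lz_l$ contains at most $2k$ signed terms. Splitting them into two groups and padding with zeros bounds its expected norm by $2kr_k$. Now use (7) and $2\sqrt2\le3$. For the last assertion, take $b$ with $j$ ones and $k-j$ zeros.

(c) Generate each sample point by choosing a uniform index $l$ and a uniform sign. Reversing all the signs gives a measure $P_m'$ with the same law as $P_m$. We have $P_m-P_m'=\frac1m\sum_lD_lz_l$, where $D_l$ is the sum of the signs drawn with index $l$.

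With $s=m/j\ge1$, we have $\mathbb ED_l^2=s$ and $\mathbb ED_l^4\le4s^2$. Hölder's inequality gives $\mathbb E|D_l|\ge\sqrt s/2$. The first claim follows from (7) and $\mathbb E\|P_m-P_m'\|\le2\mathbb E\|P_m-P\|$. Taking $m=j=k$ gives the lower bound in the second claim, and symmetrization gives the upper bound.

(d) Let $y_l$ be the support points. Symmetrization bounds the expectation by $\frac2m\mathbb E\|\sum_lD_l(\delta_{y_l}-\delta_{y_1})\|$, where $D$ is invariant under sign changes and $\mathbb E|D|_2^2=m$. By (b) and (a), this is at most $6\sqrt2\,r_j\sqrt{j/m}$. ∎

The next auxiliary lemma is in the spirit of computing type constants with few vectors (Tomczak-Jaegermann, 1979). Its first step combines Maurey's empirical method (Pisier, 1981) with entropy duality through uniform convexity (Bourgain et al., 1989). Rudelson and Vershynin (2006) prove related $L_p$ entropy estimates.

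**Lemma A.4.** *For every $S\in A^n$ and every integer $k\ge1$,*
$$\hat{\mathfrak R}_k(S)\le Cr_k(A)\sqrt{k/n}+\Delta/(2\sqrt n).$$

*Proof.* Write $r_j=r_j(A)$ and $\tau=\sqrt k\,r_k$. For $T\subseteq\mathcal F$ with $|T|\le e^k$, let
$$V=\{\pm(f(x_i)-f(x_1))_{i\le n}:f\in T\}.$$
Subtracting $f(x_1)$ costs at most $\Delta/(2\sqrt n)$. By (7), it suffices to prove
$$\mathbb E\max_{v\in V}X_v\le C\tau,\qquad X_v=n^{-1/2}\sum_i\xi_iv_i,$$
where the $\xi_i$ are independent standard Gaussians. If $\tau=0$, then $V=\{0\}$ by Lemma A.3(b), so assume $\tau>0$. Put $\|v\|_p=(\frac1n\sum_i|v_i|^p)^{1/p}$ and $|a|_*=\max_{v\in V}\frac1n\langle a,v\rangle$.

*Step 1: local packing.* Let $j\ge1$ be an integer and $\alpha\ge512r_j$. Suppose that $v^1,\dots,v^M\in V$ lie within $\|\cdot\|_4$-distance $2\alpha$ of a point $v^0$ and have mutual distances greater than $\alpha$. We claim that $M\le e^{6j}$.

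Define $a^p=((v^p-v^0)/(2\alpha))^3$ coordinatewise. Then $\|a^p\|_1\le\|a^p\|_{4/3}\le1$. The inequality $(s^3-t^3)(s-t)\ge(s-t)^4/4$ gives, for $p\ne q$,
$$|a^p-a^q|_*\ge\frac{\langle a^p-a^q,v^p-v^q\rangle}{2n}>\frac\alpha{64}\ge8r_j.$$

Given $a=a^p$, let the random vector $Z$ equal $n\operatorname{sign}(a_i)e_i$ with probability $|a_i|/n$ for each $i$, and zero otherwise. Then $\mathbb EZ=a$. By symmetrization, the mean $\bar Z$ of $j$ independent copies satisfies $\mathbb E|\bar Z-a|_*\le2r_j$. By Markov's inequality, the nearest of the vectors $a^q$ to $\bar Z$ identifies $p$ with probability at least $1/2$.

Consider the reference law with mass $1/3$ at zero and $1/(3n)$ at each $\pm ne_i$. The divergence of the law of $Z$ from it is at most
$$\log3+\frac1n\sum_i|a_i|\log|a_i|\le\log3+\frac3e<2.21,$$
because $x\log x\le(3/e)x^{4/3}$. Fano's inequality gives $\frac12\log M\le2.21j+\log2$, which proves the claim.

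*Step 2: partitions.* Let $L$ be the least integer with $4^L>k$, and put $\alpha_s=1536\,\tau2^{-s}$. By Lemma A.3(b), $\alpha_s\ge512r_{4^s}$ for $0\le s<L$.

At level $0$, take the single cell $V$, which lies in the $\|\cdot\|_4$-ball of radius $\alpha_0$ about zero. At each level $1\le s<L$, split every cell using a maximal $\alpha_s$-separated subset. By Step 1, this gives at most $e^{6\cdot4^s}$ pieces, each of radius at most $\alpha_s$. At level $L$, take singletons.

Level $s$ has at most $e^{8\cdot4^s}$ cells. For $s=L$, this follows from $|V|\le2e^k$. Points first separated at level $s$ are at $\|\cdot\|_4$-distance at most $4\alpha_s$.

*Step 3: sampling coordinates.* Draw $I_1,\dots,I_k$ independently and uniformly from $\{1,\dots,n\}$. For $b>0$, let $\phi_b(t)=\min\{t^2,b^2\}$ and
$$U_b=\max_{h\in V-V}\Big[\frac1n\sum_i\phi_b(h_i)-\frac1k\sum_l\phi_b(h_{I_l})\Big]\ge0.$$
The function $\phi_b$ is $2b$-Lipschitz, so symmetrization and contraction give $\mathbb EU_b\le8br_k$. Set
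$$b_s=\tau2^{-s}2^{(L-s)/3},\qquad\sigma_s^2=U_{b_s}+(4\alpha_s)^4/b_s^2.$$
Since $r_k\le2\tau2^{-L}$, we have $\mathbb E\sigma_s\le C\tau2^{-s}2^{-(L-s)/3}$. Since $t^2\le\phi_b(t)+t^4/b^2$, any $v,w$ first separated at level $s$ satisfy
$$\|v-w\|_2^2\le\frac1k\sum_l(v_{I_l}-w_{I_l})^2+\sigma_s^2.\tag{11}$$

*Step 4: Gaussian comparison.* Let $A_s(v)$ be the cell of $v$ at level $s$. Using new independent standard Gaussians, define
$$Y_v=k^{-1/2}\sum_l\xi_l'v_{I_l}+\sum_{s=1}^L\sigma_s\,\xi_{s,A_s(v)}.$$
Conditionally on the indices $I_l$, inequality (11) is the Sudakov–Fernique hypothesis. The first term of $Y$ has expected maximum at most $3\tau$ by Lemma A.3(b). Therefore
$$\mathbb E\max_vX_v\le3\tau+\sum_{s=1}^L4\cdot2^s\,\mathbb E\sigma_s\le3\tau+C\tau\sum_{s=1}^L2^{-(L-s)/3}\le C\tau.\qquad∎$$

*Proof of Theorem 3.3.* The complexity in (5) or (6) is at most $\hat{\mathfrak R}_k(S)$. Apply Lemma A.4 with $A=\mathcal X$, and absorb $\Delta/(2\sqrt n)$ into the confidence term. ∎

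*Proof of Theorem 3.4.* Let $S^h=(h(w_i))_{i\le n}$, and let $A$ be its set of points. For each critic, the vector $(f(x_i)-f(h(w_i)))_i$ has Euclidean norm at most $\eta\sqrt n$. The maximal inequality gives
$$\hat{\mathfrak R}_k(S)\le\hat{\mathfrak R}_k(S^h)+2\eta\sqrt{k/n}.$$

Every law $\mu$ on $[0,1]^d$ satisfies $\mathbb EW_1(\mu_k,\mu)\le16\,\omega_d(k)$ (Bobkov and Ledoux, 2021, Eq. (12) of the arXiv version). Every law on $A$ is the image under $h$ of such a $\mu$, and each $f\circ h$ is $K$-Lipschitz. Lemma A.3(c) therefore gives $r_k(A)\le64K\omega_d(k)$. Apply Lemma A.4 to $S^h$, and then Theorem 3.1. These estimates on $\hat{\mathfrak R}_k(S)$ are deterministic, so they hold simultaneously for all $h$ and $w_i$. ∎

### A.4. Proofs of Theorem 3.5 and Proposition 3.6

**Lemma A.5.** *If $n\ge10^6$ and $20\le k\le n$, there are a distribution $P^*$ and at most $e^k$ generators, all finitely supported, with*
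$$\mathbb E\max_g\operatorname{gen}(g,S)\ge c_1r_k\sqrt{k/n},$$
*where $c_1>0$ is an absolute constant.*

*Proof.* The generator will approximately memorize a small fraction of the sample. Put $m=\lfloor10^{-6}n\rfloor$, $t=m/n$ and $j=\min\{m,\lfloor k/20\rfloor\}$. Choose $j$ pairs that attain at least half the supremum defining $r_j$, and let $P=P^*$ be as in Lemma A.3(c).

Let $P^{(1)}$ and $P^{(2)}$ be the empirical measures of the first $m$ and the last $n-m$ training points. Put $u=P^{(1)}-P$ and $a=\mathbb E\|u\|$. By Lemma A.3(c) and (b),
$$a\ge\tfrac18r_j\sqrt{j/m}\ge\max\big\{125\,r_j\sqrt{j/n},\ \Delta/(24\sqrt m)\big\}.$$
Bounded differences gives $\mathbb E\|u\|^2\le a^2+\Delta^2/(4m)\le145a^2$. Hence $\mathbb E\big[\|u\|\mathbf 1_{\{\|u\|>1160a\}}\big]\le a/8$.

Consider the laws on the support of $P$ that are within distance $1160a$ of $P$. Let $\mathcal G$ be a maximal $a/8$-separated set of them that contains $P$. These laws lie in a space of dimension at most $2j$. The volume bound, applied modulo the kernel of the seminorm, gives
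$$|\mathcal G|\le(1+16\cdot1160)^{2j}\le e^{20j}\le e^k.$$
Let $Q\in\mathcal G$ be nearest to $P^{(1)}$, and put $v=Q-P$. Then $\mathbb E\|v-u\|\le a/4$.

Draw the fake sample from $Q$ and set
$$w=(Q_n-Q)-(1-t)(P^{(2)}-P).$$
Given the first $m$ training points, $w$ has mean zero. Lemma A.3(d) gives $\mathbb E\|w\|\le18r_j\sqrt{j/n}$.

The expected empirical risk of $Q$ is $\mathbb E\|v-tu+w\|$. Since $Q$ depends only on the first $m$ points, its expected population risk is $\mathbb E\|v-tu'+w\|$, where $u'$ is an independent copy of $u$. By Jensen's inequality, this is at least $\mathbb E\|v+w\|$. Now use the identity
$$v-tu+w=(1-t)(v+w)+t(v-u+w)$$
together with $\mathbb E\|v+w\|\ge\mathbb E\|v\|\ge3a/4$. We obtain
$$\mathbb E\operatorname{gen}(Q,S)\ge t\big(\mathbb E\|v+w\|-\mathbb E\|v-u+w\|\big)\ge t\big(a/2-\mathbb E\|w\|\big)\ge44\,t\,r_j\sqrt{j/n}.$$
Finally, $t\ge10^{-6}/2$, $j\ge ck$ and $r_j\ge r_k$. ∎

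*Proof of Theorem 3.5.* Write $\beta=c_1r_k\sqrt{k/n}$ and $\gamma=\Delta\sqrt{\log(1/\delta)/n}$.

Suppose first that Lemma A.5 applies and that $\beta\ge2\gamma$. By bounded differences, $\max_g\operatorname{gen}(g,S)\ge\beta/2$ with probability at least $1-\delta^2>\delta$. This proves the theorem in this case.

In every other case $r_k\sqrt{k/n}\le C\gamma$, because either $\beta<2\gamma$ or $k<10^6$. It then suffices to obtain an error of order $\gamma$. Choose $x,x'$ with $\|\delta_x-\delta_{x'}\|\ge\Delta/2$. Let $P^*$ be uniform on these two points, and take the two generators $\delta_x$ and $\delta_{x'}$. Encoding the sample by signs,
$$\max_g\operatorname{gen}(g,S)\ge\frac\Delta{4n}\Big|\sum_i\varepsilon_i\Big|.$$

By the Paley–Zygmund inequality and symmetry, a sum of $N$ signs is at least $\sqrt N/2$ with probability at least $3/32$. Let $q=\max\{1,\lfloor\frac13\log(1/\delta)\rfloor\}\le n$, and split the signs into $q$ blocks of size at least $n/(2q)$. Then
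$$\mathbb P\Big(\Big|\sum_i\varepsilon_i\Big|\ge\sqrt{nq/8}\Big)\ge2(3/32)^q>\delta.$$
Since $q\ge\frac16\log(1/\delta)$, the error on this event is at least $c\gamma$. ∎

*Proof of Proposition 3.6.* We may assume $\hat{\mathfrak R}_k(S_0)>0$. Choose a set $T$ of at most $e^k$ nonzero critics that attains half this supremum. For each $f\in T$, add a point $y_f$. At this point, give $\pm f$ the values $\pm2\Delta$ and every other critic the value zero.

The generator $\delta_{y_f}$ has empirical risk $2\Delta-P_n^*f$, so its generalization error is $(P_n^*-P^*)f$. The reverse symmetrization inequality gives
$$\mathbb E\max_{f\in T}|(P_n^*-P^*)f|\ge\frac12\,\mathbb E_{S,\varepsilon}\max_{f\in T}\Big|\frac1n\sum_i\varepsilon_if(x_i)\Big|-\frac\Delta{4\sqrt n}.$$
Group the signs according to which entry of $S_0$ was drawn. The group sums satisfy $\mathbb E|D_l|\ge1/2$, as in the proof of Lemma A.3(c). By (7), the expectation on the right is at least $\hat{\mathfrak R}_k(S_0)/4$. ∎
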